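# Uniform Convergence of Log-Loss: Trading Covers for One Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound behind structure compilation (Liang et al., 2008) was proved with covering numbers. We give a short proof that applies Hoeffding's inequality at one random parameter vector. It recovers the full bound with explicit constants and no suppressed logarithms, and it reduces the dependence on the output space from $\log^2|\mathcal Y|$ to $\log|\mathcal Y|$. At any fixed accuracy, a small variation removes that dependence altogether. We also give direct proofs of the two accompanying theorems on KL-divergence.

## 1. Introduction

Log-linear models for sequences and trees have many parameters and exponentially many outputs. A useful generalization bound for them should therefore ignore the dimension and depend only logarithmically on the number of outputs. Liang et al. (2008) proved such a bound for the log-loss, their Theorem 3, and used it to compare a conditional random field (CRF) with an independent logistic regression (ILR). We take this as their main theorem, since it has the longest of their three proofs and is the only one that imports substantial results.

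Following Collins (2001), their proof combines Pollard's (1984) symmetrization bound, Zhang's (2002) covering theorem for linear classes, and a lemma that transfers covers from scores to losses. How much of this is needed?

Later work has not, to our knowledge, shortened the route. Lei et al. (2019) and Mustafa et al. (2021) obtain faster rates for multiclass and structured losses, but they keep Zhang's theorem and add chaining. Euclidean vector contraction (Maurer, 2016; Cortes et al., 2016) avoids covers, but for general features it requires a sample size proportional to $|\mathcal Y|$ and so does not give the theorem.

We show that *one Gaussian draw* is enough. If some parameter overfits the sample, then a Gaussian vector chosen without seeing the sample has a chance of overfitting too, and this chance has a dimension-free lower bound. Hoeffding's inequality says that such a vector almost never overfits. Comparing the two probabilities proves the theorem.

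The ingredients have a history. Replacing a count of hypotheses by their prior mass is the idea of PAC-Bayes analysis (McAllester, 1998). Gaussian perturbations appear there in margin bounds (Langford & Shawe-Taylor, 2003), structured prediction (McAllester, 2007; London et al., 2016), and binary logistic regression (Nakakita, 2024). The closest argument is Lemma 1 of Neyshabur et al. (2018), which also keeps a set of harmless perturbations of probability $1/2$ and then invokes the PAC-Bayes theorem. In place of that theorem we use a one-line estimate for shifted symmetric sets, known from Talagrand's proof of the dual Sudakov inequality (see Ledoux & Talagrand, 1991) and from Kuelbs and Li (1993). Our contribution is to apply this estimate directly to the set of overfitting parameters.

## 2. From Covers to One Gaussian

In this section we fix notation and describe the two choices that make the proof short.

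### 2.1. Conditional Exponential Families

Let $\mathcal Y$ be a finite output set and let $\phi(\mathbf x,\mathbf y)\in\mathbb R^d$ be a feature map. For $\theta\in\mathbb R^d$, define

$$p_\theta(\mathbf y\mid\mathbf x)=\exp\{\theta^\top\phi(\mathbf x,\mathbf y)-A(\theta;\mathbf x)\},\qquad A(\theta;\mathbf x)=\log\sum_{\mathbf y}e^{\theta^\top\phi(\mathbf x,\mathbf y)}.$$

Write $p^*$ for the data distribution and $p^{\mathrm L}$ for the empirical distribution of $n$ i.i.d. examples from it. The log-loss and the conditional KL-divergence are

$$\epsilon(p,q)=\mathbb E_{p(\mathbf x,\mathbf y)}[-\log q(\mathbf y\mid\mathbf x)],\qquad k(p,q)=\mathbb E_{p^*(\mathbf x)}\mathrm{KL}\big(p(\cdot\mid\mathbf x)\,\|\,q(\cdot\mid\mathbf x)\big).$$

As is implicit in Liang et al. (2008), we assume that $\mathbb E_{p^*}A(\theta;\mathbf x)$ is finite for all $\theta$. This is equivalent to $\mathbb E_{p^*}\max_{\mathbf y}\|\phi(\mathbf x,\mathbf y)\|_2<\infty$, so gradients may be taken under the expectation.

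### 2.2. Clipping the Loss

Hoeffding's inequality needs a bounded loss, but a Gaussian vector in high dimension lies far outside the parameter ball. We therefore subtract the constant $\log|\mathcal Y|$ from the loss and clip the result to an interval containing all its values on the ball. Inside the ball, neither operation changes the gap between training and test loss.

### 2.3. Measuring a Neighborhood

A small Euclidean neighborhood of an overfitting parameter has vanishing Gaussian measure as $d$ grows. The loss, however, sees a perturbation only through $|\mathcal Y|$ inner products per example. We use the much larger neighborhood on which these inner products are small on average. Averaging over both $p^{\mathrm L}$ and $p^*$ controls training and test loss together, so no second sample is needed.

## 3. Analysis

We state the three theorems in the order and numbering of Liang et al. (2008). The proofs are independent, and a reader interested only in the main result can go to Section 3.2 and Appendix A.3.

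The first theorem lets the error of a CRF be combined with the error of compiling it. It extends a lemma of Crammer et al. (2007). Put $\Sigma(\theta)=\mathbb E_{p^*(\mathbf x)}\mathrm{var}_\theta(\phi\mid\mathbf x)$, and let $\lambda^+_{\min}$ denote the smallest nonzero eigenvalue.

**Theorem 1** (Approximate triangle inequality). *Let $\Theta$ be compact and convex, and let $\alpha=2M/m$, where*

$$M=\sup_{\theta\in\Theta}\lambda_{\max}(\Sigma(\theta)),\qquad m=\inf_{\theta\in\Theta}\lambda^+_{\min}(\Sigma(\theta)).$$

*Let $p_0$ be any conditional distribution such that $k(p_0,p_\theta)$ is minimized over $\mathbb R^d$ at some $\theta_0\in\Theta$. Then for all $\theta_1,\theta_2\in\Theta$,*

$$k(p_0,p_{\theta_2})\le\alpha\,[\,k(p_0,p_{\theta_1})+k(p_{\theta_1},p_{\theta_2})\,].\tag{1}$$

The original statement asks only for compactness, but its proof uses convexity when it places a Taylor intermediate point in $\Theta$. Appendix A.1 proves (1) and shows that it can fail without convexity. The ball in Theorem 3 is convex, so the application is unaffected.

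### 3.1. Approximation Error

Now let $\mathbf y=(y_i)_{i\in V}$. An ILR has features of the form $\sum_i f(y_i,\mathbf x,i)$, so its distributions factor over $i$. Consider two nested ILR families, the smaller using a local window of the input and the larger using all of it. Given a CRF $p_{\mathrm C}$, let $p_{\mathrm I^*}$ and $p_{\mathrm A^*}$ be their respective maximum likelihood fits to $p^*(\mathbf x)p_{\mathrm C}(\mathbf y\mid\mathbf x)$. The error of the local fit splits into three parts (proof in Appendix A.2).

**Theorem 2** (Three sources of error). *We have $k(p_{\mathrm C},p_{\mathrm I^*})=I_{\mathrm C}+I_{\mathrm N}+I_{\mathrm G}$, where*

$$\begin{aligned}
I_{\mathrm C}&=\mathbb E_{p^*(\mathbf x)}\,\mathrm{KL}\Big(p_{\mathrm C}(\mathbf y\mid\mathbf x)\,\Big\|\,\prod_i p_{\mathrm C}(y_i\mid\mathbf x)\Big),\\
I_{\mathrm N}&=\mathbb E_{p^*(\mathbf x)}\sum_i\mathrm{KL}\big(p_{\mathrm C}(y_i\mid\mathbf x)\,\|\,p_{\mathrm A^*}(y_i\mid\mathbf x)\big),\\
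I_{\mathrm G}&=\mathbb E_{p^*(\mathbf x)}\sum_i\mathrm{KL}\big(p_{\mathrm A^*}(y_i\mid\mathbf x)\,\|\,p_{\mathrm I^*}(y_i\mid\mathbf x)\big).
\end{aligned}$$

Our proofs of Theorems 1 and 2 keep the original ideas, which are quadratic comparison and moment matching. Their only saving is that they dispense with the two Pythagorean lemmas.

### 3.2. Estimation Error

We now come to the main result (proof in Appendix A.3). Let $B,R>0$, let $\Theta=\{\theta:\|\theta\|_2\le B\}$, and suppose that $\|\phi(\mathbf x,\mathbf y)\|_2\le R$ everywhere.

**Theorem 3** (Uniform convergence). *Let $\eta>0$ and $L=\log(2|\mathcal Y|)$. Then*

$$P\Big(\sup_{\theta\in\Theta}|\epsilon(p^*,p_\theta)-\epsilon(p^{\mathrm L},p_\theta)|>\eta\Big)\le 4\exp\left\{\frac{256B^2R^2L}{\eta^2}-\frac{n\eta^2}{32B^2R^2}\right\}.\tag{2}$$

*In particular, this probability is at most $\delta\in(0,1)$ whenever*

$$n\ \ge\ 2^{13}\,\frac{B^4R^4}{\eta^4}\,L+2^5\,\frac{B^2R^2}{\eta^2}\log\frac4\delta.\tag{3}$$

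**Recovering the original bound.** Liang et al. (2008) state that order $B^4R^4\log^2|\mathcal Y|\,\eta^{-4}\log(1/\delta)$ examples suffice, up to further logarithmic factors. The gap in (2) vanishes when $|\mathcal Y|=1$, and by (5) below it never exceeds $4BR$. We may thus assume $|\mathcal Y|\ge2$ and $\eta<4BR$, which give $L\le2\log|\mathcal Y|$ and $(BR/\eta)^2\le16(BR/\eta)^4$. With the usual convention $\delta\le1/2$, the right side of (3) is then

$$O\big(B^4R^4\log|\mathcal Y|\;\eta^{-4}\log(1/\delta)\big),$$

with an absolute constant. This gives their theorem for all $B$, $R$, $\eta$ and $d$.

**Removing the output space.** The size of $\mathcal Y$ enters our estimates once, when a maximum over outputs is bounded by a sum. Weighting the outputs by the model's own probabilities avoids this step (Appendix A.4).

**Corollary 1.** *Theorem 3 also holds with $L=1+\eta$.*

For $\eta\le1$, the sample size is therefore $O(B^4R^4\eta^{-4}\log(1/\delta))$ however many outputs there are. Zhang (2004) and Mustafa et al. (2021) give bounds free of $|\mathcal Y|$ that hold in expectation for particular learning algorithms. Corollary 1 holds with high probability over the whole ball.

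## 4. Conclusion

The generalization bound for structure compilation follows from Hoeffding's inequality and two Gaussian integrals. The proof uses no symmetrization, covering theorem, contraction inequality or PAC-Bayes theorem. It keeps the original $\eta^{-4}$ rate, which chaining can improve at the cost of a longer argument.

## References

Collins, M. (2001). Parameter estimation for statistical parsing models: Theory and practice of distribution-free methods. *International Workshop on Parsing Technologies*.

Cortes, C., Kuznetsov, V., Mohri, M., & Yang, S. (2016). Structured prediction theory based on factor graph complexity. *NIPS*.

Crammer, K., Kearns, M., & Wortman, J. (2007). Learning from multiple sources. *NIPS 19*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Kuelbs, J., & Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis, 116*, 133–157.

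Langford, J., & Shawe-Taylor, J. (2003). PAC-Bayes & margins. *NIPS 15*.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Lei, Y., Dogan, Ü., Zhou, D.-X., & Kloft, M. (2019). Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory, 65*.

Liang, P., Daumé III, H., & Klein, D. (2008). Structure compilation: Trading structure for features. *ICML*.

London, B., Huang, B., & Getoor, L. (2016). Stability and generalization in structured prediction. *Journal of Machine Learning Research, 17*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.

McAllester, D. (1998). Some PAC-Bayesian theorems. *COLT*.

McAllester, D. (2007). Generalization bounds and consistency for structured labeling. In *Predicting structured data*. MIT Press.

Mustafa, W., Lei, Y., Ledent, A., & Kloft, M. (2021). Fine-grained generalization analysis of structured output prediction. *IJCAI*.

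Nakakita, S. (2024). Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055.

Neyshabur, B., Bhojanapalli, S., & Srebro, N. (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*.

Pollard, D. (1984). *Convergence of stochastic processes*. Springer.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research, 2*, 527–550.

Zhang, T. (2004). Class-size independent generalization analysis of some discriminative multi-category classification methods. *NIPS 17*.

## A. Proofs

### A.1. Proof of Theorem 1

*Proof.* We take $0<m\le M<\infty$, since otherwise $\alpha$ is infinite or undefined. A vector $u$ lies in the kernel of $\Sigma(\theta)$ exactly when $u^\top\phi(\mathbf x,\cdot)$ is constant for almost every $\mathbf x$. The kernel is therefore the same for all $\theta$. Let $|u|$ be the length of the component of $u$ orthogonal to it.

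For any $q$, the function $\theta\mapsto k(q,p_\theta)$ is $\mathbb E A(\theta;\mathbf x)$ plus an affine function. If it has a global minimum at $a\in\Theta$, its gradient vanishes there. For $b\in\Theta$, Taylor's formula along the segment $[a,b]\subseteq\Theta$ then gives

$$\tfrac m2|b-a|^2\le k(q,p_b)-k(q,p_a)\le\tfrac M2|b-a|^2.\tag{4}$$

Use (4) with $(q,a)=(p_0,\theta_0)$ and with $(q,a)=(p_{\theta_1},\theta_1)$. Writing $c=k(p_0,p_{\theta_0})$, we get

$$\begin{aligned}
k(p_0,p_{\theta_2})-c&\le\tfrac M2|\theta_2-\theta_0|^2\le M|\theta_1-\theta_0|^2+M|\theta_2-\theta_1|^2\\
&\le\alpha\,[\,k(p_0,p_{\theta_1})-c+k(p_{\theta_1},p_{\theta_2})\,].
\end{aligned}$$

Since $c\ge0$ and $\alpha\ge1$, (1) follows. □

**Convexity is needed.** Take $\mathcal Y=\{-1,1\}$, $\phi(x,y)=xy$, $x$ uniform on $\{1,t^{-2}\}$, and $\Theta=\{-t,t,3t\}$. As $t\to\infty$,

$$\Sigma(\theta)=\tfrac12\big[\mathrm{sech}^2\theta+t^{-4}\,\mathrm{sech}^2(\theta/t^2)\big]\sim\tfrac12t^{-4}\qquad(\theta\in\Theta),$$

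so $\alpha\to2$. The input $x=t^{-2}$ contributes $o(1)$ to each divergence. At $x=1$ we have $\mathrm{KL}(p_a\|p_b)=(a-b)\tanh a+\log(\cosh b/\cosh a)$. Hence

$$k(p_{-t},p_{3t})=3t+o(1),\qquad k(p_{-t},p_t)=t+o(1),\qquad k(p_t,p_{3t})=o(1).$$

For large $t$, this contradicts (1) with $p_0=p_{-t}$, $\theta_1=t$ and $\theta_2=3t$.

### A.2. Proof of Theorem 2

*Proof.* Since $p_{\mathrm A^*}$ factors over $i$,

$$\log\frac{p_{\mathrm C}(\mathbf y\mid\mathbf x)}{p_{\mathrm I^*}(\mathbf y\mid\mathbf x)}=\log\frac{p_{\mathrm C}(\mathbf y\mid\mathbf x)}{\prod_ip_{\mathrm C}(y_i\mid\mathbf x)}+\sum_i\log\frac{p_{\mathrm C}(y_i\mid\mathbf x)}{p_{\mathrm A^*}(y_i\mid\mathbf x)}+\log\frac{p_{\mathrm A^*}(\mathbf y\mid\mathbf x)}{p_{\mathrm I^*}(\mathbf y\mid\mathbf x)}.$$

Average over $p^*(\mathbf x)p_{\mathrm C}(\mathbf y\mid\mathbf x)$. The first two terms give $I_{\mathrm C}$ and $I_{\mathrm N}$. The third is a linear function of the larger family's features plus a function of $\mathbf x$. Those features have the same mean under $p^*(\mathbf x)p_{\mathrm C}$ and $p^*(\mathbf x)p_{\mathrm A^*}$, because the likelihood gradient vanishes at $p_{\mathrm A^*}$. The third term therefore averages to $k(p_{\mathrm A^*},p_{\mathrm I^*})$, which equals $I_{\mathrm G}$ since both models factor. □

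### A.3. Proof of Theorem 3

We use Hoeffding's (1963) inequality: the average of $n$ i.i.d. variables with values in an interval of length $c$ differs from its mean by more than $s$ with probability at most $2e^{-2ns^2/c^2}$.

*Proof.* For an example $(\mathbf x,\mathbf y)$, put $v_{\mathbf y'}=\phi(\mathbf x,\mathbf y')-\phi(\mathbf x,\mathbf y)$, so that $\|v_{\mathbf y'}\|_2\le2R$. The centered loss

$$-\log p_w(\mathbf y\mid\mathbf x)-\log|\mathcal Y|=\log\Big(\frac1{|\mathcal Y|}\sum_{\mathbf y'}e^{w^\top v_{\mathbf y'}}\Big)\tag{5}$$

lies in $[-2BR,2BR]$ when $w\in\Theta$. For every $w\in\mathbb R^d$, let $\ell_w(\mathbf x,\mathbf y)$ be (5) clipped to this interval, and set

$$G(w)=\mathbb E_{p^*}\ell_w-\mathbb E_{p^{\mathrm L}}\ell_w.$$

Call the sample *bad* if $|G(\theta)|>\eta$ for some $\theta\in\Theta$. This is the event in (2), and it is measurable because $G$ is continuous in $w$. Let $\gamma=\mathcal N(0,\sigma^2I_d)$, where $\sigma^2=\eta^2/(512R^2L)$.

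**Step 1: At least half of the perturbations of an overfitting parameter also overfit.** Fix a bad sample and a $\theta\in\Theta$ with $|G(\theta)|>\eta$. Let $r_u(\mathbf x,\mathbf y)=\max_{\mathbf y'}|u^\top v_{\mathbf y'}|$. Adding $u$ to $\theta$ moves each exponent in (5) by at most $r_u$, and clipping does not increase distances. Hence

$$|\ell_{\theta+u}-\ell_\theta|\le r_u.\tag{6}$$

Let $u\sim\gamma$ and $\lambda=16L/\eta$. For each example, Jensen's inequality and the identity $\mathbb E e^{u^\top v}=e^{\sigma^2\|v\|_2^2/2}$ give

$$e^{\lambda\mathbb E_ur_u}\le\sum_{\mathbf y'}\mathbb E_u\big[e^{\lambda u^\top v_{\mathbf y'}}+e^{-\lambda u^\top v_{\mathbf y'}}\big]\le2|\mathcal Y|\,e^{2\lambda^2\sigma^2R^2}=e^{2L}.\tag{7}$$

Thus $\mathbb E_ur_u\le\eta/8$. By Markov's inequality, the set

$$U=\{u:\ \mathbb E_{p^*}r_u+\mathbb E_{p^{\mathrm L}}r_u\le\eta/2\}$$

has $\gamma(U)\ge1/2$. By (6), $|G|>\eta/2$ throughout $\theta+U$.

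**Step 2: The shift by $\theta$ costs a dimension-free factor.** Since $U=-U$, expanding the Gaussian density and pairing $u$ with $-u$ gives

$$\gamma(\theta+U)=e^{-\|\theta\|_2^2/(2\sigma^2)}\int_U\cosh\!\big(\theta^\top u/\sigma^2\big)\,d\gamma(u)\ \ge\ \tfrac12e^{-B^2/(2\sigma^2)}.$$

**Step 3: An independent parameter rarely overfits.** Draw $w\sim\gamma$ independently of the sample. Then

$$\tfrac12e^{-B^2/(2\sigma^2)}\,P(\text{bad})\ \le\ P\big(|G(w)|>\eta/2\big)\ \le\ 2e^{-n\eta^2/(32B^2R^2)}.$$

For the left inequality, condition on the sample and use Steps 1 and 2. For the right, condition on $w$ and use Hoeffding's inequality with $c=4BR$ and $s=\eta/2$. Since $B^2/(2\sigma^2)=256B^2R^2L/\eta^2$, this is (2). Rearranging gives (3). □

### A.4. Proof of Corollary 1

*Proof.* Repeat Appendix A.3 with $L=1+\eta$, and in Step 1 take

$$r_u=\log\sum_{\mathbf y'}p_\theta(\mathbf y'\mid\mathbf x)\,e^{|u^\top v_{\mathbf y'}|}.$$

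This is again nonnegative and even in $u$, so only (6) and the conclusion of (7) need checking.

Between $\theta$ and $\theta+u$, the quantity (5) changes by $\log Z$, where $Z=\sum_{\mathbf y'}p_\theta(\mathbf y'\mid\mathbf x)e^{u^\top v_{\mathbf y'}}$. Comparing terms gives $Z\le e^{r_u}$, and Jensen's inequality gives $1/Z\le\sum_{\mathbf y'}p_\theta(\mathbf y'\mid\mathbf x)e^{-u^\top v_{\mathbf y'}}\le e^{r_u}$. This proves (6).

Since $\lambda=16L/\eta\ge1$, the map $z\mapsto z^\lambda$ is convex. Therefore

$$e^{\lambda\mathbb E_ur_u}\le\mathbb E_ue^{\lambda r_u}\le\sum_{\mathbf y'}p_\theta(\mathbf y'\mid\mathbf x)\,\mathbb E_ue^{\lambda|u^\top v_{\mathbf y'}|}\le2e^{2\lambda^2\sigma^2R^2}=2e^{L}\le e^{2L}.$$

The rest of the proof is unchanged. □
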